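# WHEN DOES THE PENNISI–MCCORMICK THEOREM HOLD FOR INFINITELY MANY CONSTRAINTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pennisi–McCormick theorem asserts that a KKT point is a strict local minimizer if the Hessian of the Lagrangian is coercive on the cone of critical directions. Byrd, Cocola, and Tapia proved it in normed spaces for finitely many constraints. An example of Maurer and Zowe shows that it can fail for infinitely many. We prove the theorem, with quadratic growth, for cone constraints in normed spaces under a *blending condition* that involves only the constraints and the gradient of the objective. The critical cone is not enlarged, no Legendre condition is imposed, and a two-norm discrepancy is allowed. When coercivity is measured in an inner product norm, the blending condition is also necessary for the theorem to hold for every objective with the given gradient. For arbitrary norms we give a second, less geometric, exact criterion. The blending condition is strictly weaker than the proximity to the critical cone that error bounds provide. For smooth constraints on a Hilbert space with compact derivative and a local error bound, it holds exactly when the critical cone makes angle zero with every infinite-dimensional subspace. This gives explicit answers for a class of analytic semi-infinite programs and for sign constraints in periodic Sobolev spaces.

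**Key words.** nonlinear programming, second-order sufficiency, critical cone, semi-infinite programming, two-norm discrepancy

**AMS subject classifications.** 90C30, 90C34, 90C48

## 1. Introduction.

We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\in K, \tag{1.1}$$

where $X$ and $Y$ are real normed spaces, $f:X\to\mathbb R$, $G:X\to Y$, and $K\subset Y$ is a closed convex cone. A program with finitely many equalities and inequalities corresponds to $K=\{0\}\times\mathbb R^r_+\subset\mathbb R^{m+r}$. Our aim is to identify the constraint systems for which the classical second-order test remains sufficient for optimality.

Let $S$ be the feasible set. Fix $x^*\in S$ at which $f$ and $G$ are Fréchet differentiable, and put $p=f'(x^*)$. A *Fritz John multiplier* is a pair $\nu=(\mu_0,\mu)\in[0,1]\times Y^*$ such that

$$\mu\ge0\ \text{ on }K,\qquad \langle\mu,G(x^*)\rangle=0,\qquad \mu_0\,p=\mu\circ G'(x^*).$$

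Its Lagrangian is $\ell(x,\nu)=\mu_0f(x)-\langle\mu,G(x)\rangle$. If $\mu_0=1$, we call $(x^*,\mu)$ a *KKT point* and write $\ell(x,\mu)$. Let $T_K=\operatorname{cl}(K+\mathbb RG(x^*))$ be the tangent cone to $K$ at $G(x^*)$. The *cone of critical directions* is

$$\mathcal H=\{z\in X:\ G'(x^*)z\in T_K,\ \ p(z)\le0\}.$$

At a KKT point of a program with finitely many constraints, this is the cone $\mathcal H(x^*,\mu^*)$ of [3].

The following theorem is due to Pennisi [17], McCormick [14], and Fiacco and McCormick [7] in $\mathbb R^n$. The normed space version is [3, Theorem 3.4].

**THEOREM 1.1** (Byrd–Cocola–Tapia). *Suppose that there are finitely many constraints, that $f$ and $G$ are twice continuously differentiable, and that $(x^*,\mu)$ is a KKT point. If there is $\alpha>0$ with*

$$\ell''(x^*,\mu)(z,z)\ge\alpha\|z\|^2\quad\text{for all }z\in\mathcal H, \tag{1.2}$$

*then $x^*$ is a strict local solution of* (1.1).

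In section 3 we keep (1.2) and replace finiteness by a geometric condition (B), which every finite system satisfies. In section 4 we prove that, for inner product norms, (B) is necessary if the theorem is to hold for all objectives with gradient $p$. We also give an exact criterion for arbitrary norms. In section 5 we decide (B) for several classes of infinite systems.

## 2. Earlier work on sufficiency with infinitely many constraints.

Maurer and Zowe [13] considered the minimization of $\langle p,x\rangle-\|x\|^2$ over the nonnegative cone of $l^2$, where every $p_k$ is positive. At the origin $\mathcal H=\{0\}$, so (1.2) holds. Yet the objective is negative at the feasible points $2p_ke_k$, which tend to $0$. Similar examples exist for pointwise bounds on functions; see Dunn [6] and [16, Example 4.1]. There are three established responses.

The first is to require coercivity on a larger cone, such as the one obtained by relaxing $p(z)\le0$ to $p(z)\le\eta\|z\|$. See [13, Theorem 5.6], [1, section 3.3], and [19, Theorem 4.4]. Enlarged cones remain in use in current work on state constraints [4].

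The second is to restrict the Hessian. One asks that it be a Legendre form [1, 19], or that it be weakly lower semicontinuous and satisfy the nondegeneracy condition of Christof and Wachsmuth [5].

The third is to restrict the constraints, so that the normalized displacements $d_k$ of any feasible sequence that threatens optimality satisfy

$$\operatorname{dist}(d_k,\mathcal H)\to0. \tag{D}$$

Error bounds of Hoffman's type [9] give (D), and the proof of Theorem 1.1 in [3] establishes it directly. Results on the exact critical cone for finitely many inequalities and a regular operator equality go back at least to Ioffe [10]. For versions with two norms, a case left for future work in [3], see [10, 12] and [16, Theorem 2.2]. More recently, Ioffe [11] obtained no-gap conditions under assumptions ensuring that tangent sets approximate the constraint set well.

Our work belongs to the third group, but it shows that (D) is not the dividing line. Coercivity on $\mathcal H$ can control the Hessian along directions that stay far from $\mathcal H$, because certain linear combinations of those directions approach $\mathcal H$. We have not found this mechanism, or the resulting characterizations, in the literature.

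Several of our tools are borrowed. The argument by contradiction along feasible sequences is classical and underlies Tapia's principle [3, Theorem 3.2]. The extraction in Lemma 3.2 follows the spreading model idea of Brunel and Sucheston [2]. Proposition 4.2 uses a penalty argument in the manner of Finsler [8]. Theorem 4.4 adapts the familiar duality between copositive and completely positive matrices. The notion of an asymptotic set comes from distortion theory [15].

## 3. Extension of the theorem to infinite constraint systems.

Denote the norm of $X$ by $\|\cdot\|_X$, and let $\|\cdot\|$ be a second norm, bounded by a multiple of the first. The two may coincide. Neighborhoods of $x^*$ and convergence to $x^*$ refer to $\|\cdot\|_X$. Distances and boundedness in $X$ refer to $\|\cdot\|$.

A *form* is a symmetric bilinear form $Q$ that is bounded for $\|\cdot\|$. We give forms their usual norm and write $Q[z]=Q(z,z)$. A form is *coercive* on a cone if $Q[z]\ge\alpha\|z\|^2$ there for some $\alpha>0$. A function $\varphi:X\to\mathbb R$ is *admissible* if

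$$\varphi(x^*+z)=\varphi(x^*)+\varphi'(x^*)z+\tfrac12\varphi''(x^*)[z]+o(\|z\|^2)\quad\text{as }\|z\|_X\to0,$$

where $\varphi'(x^*)\in X^*$ and $\varphi''(x^*)$ is a form. When the norms coincide, every $C^2$ function is admissible.

A sequence $x_k\in S\setminus\{x^*\}$ converging to $x^*$ is *nearly critical* if

$$\sup_k\frac{p(x_k-x^*)}{\|x_k-x^*\|^2}<\infty.$$

For such a sequence we always write $t_k=\|x_k-x^*\|$ and $d_k=(x_k-x^*)/t_k$.

**DEFINITION 3.1.** An *$n$-blend* of a sequence $\{d_k\}$ is a finite linear combination

$$w=\sum_{k\ge n}a_kd_k\qquad\text{with}\qquad\Big(\sum_ka_k\Big)^2=\sum_ka_k^2=1.$$

The *blending condition* is the following.

> **(B)** For every nearly critical sequence there are $n$-blends $w_n$ of $\{d_k\}$, $n=1,2,\dots$, such that $\liminf_n\|w_n\|>0$ and $\operatorname{dist}(w_n,\mathcal H)\to0$.

For example, $d_n$ and $\frac23d_n+\frac23d_{n+1}-\frac13d_{n+2}$ are $n$-blends. Hence (B) holds if every nearly critical sequence satisfies (D). The negative of an $n$-blend is an $n$-blend, and an $n$-blend of a subsequence is an $n$-blend of the whole sequence. Note that (B) depends on $f$ only through $p$.

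The reason for the definition is that, along a suitable subsequence, forms cannot distinguish the blends from the terms.

**LEMMA 3.2.** *Let $\{d_k\}$ be bounded and let $\mathcal Q$ be a totally bounded set of forms. After passing to a subsequence, the limit $q(Q)=\lim_kQ[d_k]$ exists for each $Q\in\mathcal Q$, and there are $\varepsilon_n\to0$ such that*

$$|Q[w]-q(Q)|\le\varepsilon_n\quad\text{for all }Q\in\mathcal Q\text{ and all }n\text{-blends }w.$$

*Proof.* The functions $\Phi_{jk}(Q)=Q(d_j,d_k)$ are uniformly bounded and uniformly Lipschitz on $\mathcal Q$. By the Arzelà–Ascoli theorem they form a relatively compact set in the supremum norm. A diagonal argument gives a subsequence along which, uniformly on $\mathcal Q$, we have $\Phi_{kk}\to q$, $\Phi_{jk}\to r_j$ as $k\to\infty$ for each $j$, and $r_j\to r$. Thinning it further, we may assume that

$$\|\Phi_{kk}-q\|_\infty\le2^{-k},\qquad\|r_k-r\|_\infty\le2^{-k},\qquad\|\Phi_{jk}-r_j\|_\infty\le2^{-k}\quad(j<k).$$

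The coefficients of an $n$-blend $w$ satisfy $\sum a_k^2=1$ and $\sum_{j<k}a_ja_k=0$. Therefore $Q[w]-q(Q)$ is the value at $Q$ of

$$\sum_ka_k^2(\Phi_{kk}-q)+2\sum_{j<k}a_ja_k(\Phi_{jk}-r_j)+2\sum_ja_j\Big(\sum_{k>j}a_k\Big)(r_j-r).$$

We have $|a_k|\le1$ and $|\sum_{k>j}a_k|\le|\sum_ka_k|+\sum_{k\le j}|a_k|\le1+j$. The claim follows with $\varepsilon_n=2^{-n}+2\sum_{k\ge n}(2k+1)2^{-k}$. ∎

**THEOREM 3.3.** *Let $f$ be admissible and assume* (B). *Let $\Lambda$ be a nonempty set of Fritz John multipliers whose Lagrangians are admissible and whose Hessians form a totally bounded set. Suppose that, for some $\alpha>0$,*

$$\sup_{\nu\in\Lambda}\ell''(x^*,\nu)[z]\ge\alpha\|z\|^2\quad\text{for all }z\in\mathcal H. \tag{3.1}$$

*Then there is $\beta>0$ such that*

$$f(x)\ge f(x^*)+\beta\|x-x^*\|^2\quad\text{for all }x\in S\text{ near }x^*. \tag{3.2}$$

*If $\|\cdot\|$ comes from an inner product, any $\beta\in(0,\alpha/2)$ can be used.*

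For a single KKT multiplier, total boundedness is automatic and (3.1) is (1.2).

*Proof.* Suppose that $x_k\in S$, $x_k\to x^*$, and

$$f(x_k)<f(x^*)+\beta_k\|x_k-x^*\|^2,\qquad 0<\beta_k\to\beta\ge0. \tag{3.3}$$

(I) We have $x_k\ne x^*$ and $p(x_k-x^*)=f(x_k)-f(x^*)+O(t_k^2)$. So the sequence and all its subsequences are nearly critical. Put $Q_\nu=\ell''(x^*,\nu)$ and pass to the subsequence given by Lemma 3.2 for these forms. If the norm comes from an inner product, include the inner product among the forms.

(II) For $\nu\in\Lambda$, feasibility gives

$$\ell(x_k,\nu)-\ell(x^*,\nu)\le\mu_0\big(f(x_k)-f(x^*)\big)\le\beta_kt_k^2.$$

Since $\ell'(x^*,\nu)=0$, division by $t_k^2$ yields $q(Q_\nu)\le2\beta$.

(III) Apply (B) to the subsequence. We obtain $n$-blends $w_n$ and points $z_n\in\mathcal H$ with $\liminf\|w_n\|>0$ and $\eta_n=\|z_n-w_n\|\to0$. With $M=\sup_\nu\|Q_\nu\|$, condition (3.1) and Lemma 3.2 give

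$$\alpha\|z_n\|^2\le\sup_\nu Q_\nu[z_n]\le2\beta+\varepsilon_n+M\eta_n(2\|z_n\|+\eta_n).$$

Hence $\{z_n\}$ is bounded, and

$$\alpha\limsup_n\|w_n\|^2\le2\beta. \tag{3.4}$$

(IV) If (3.2) fails for every positive constant, then (3.3) can be arranged with $\beta_k=1/k$. In that case (3.4) contradicts $\liminf\|w_n\|>0$. For an inner product norm, Lemma 3.2 also gives $\|w_n\|\to1$. Failure of (3.2) for a given $\beta>0$ then implies $\alpha\le2\beta$, by (3.4) with $\beta_k=\beta$. ∎

Theorem 3.3 contains Theorem 1.1 and its two-norm version. Indeed, suppose that there are finitely many constraints, all admissible. Then $\mathcal H=\{z:l_i(z)\le0\text{ for all }i\}$, where the finitely many functionals $l_i$ are $p$ and the suitably signed derivatives of the binding constraints. Along a nearly critical sequence, $l_i(d_k)^+=O(t_k)$. Hoffman's bound [9], applied in a finite-dimensional complement of $\bigcap_i\ker l_i$, gives a constant $\kappa$ with $\operatorname{dist}(z,\mathcal H)\le\kappa\max_il_i(z)^+$ for all $z$. Thus (D) holds, and so does (B).

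## 4. Necessity of the blending condition.

From now on we fix the constraints, the point $x^*$, the functional $p$, and a KKT multiplier $\mu$. We assume that $\psi(x)=\langle\mu,G(x)\rangle$ is admissible, and we let the objective vary. We say that the Pennisi–McCormick theorem is *valid at $(x^*,\mu)$* if every admissible $f$ that satisfies $f'(x^*)=p$ and (1.2) has the growth property (3.2) for some $\beta>0$.

Every form $Q$ is the Hessian of the Lagrangian for some objective with gradient $p$, namely the quadratic polynomial

$$f_Q(x)=p(x-x^*)+\tfrac12\big(Q+\psi''(x^*)\big)[x-x^*].$$

Along a nearly critical sequence, $f_{\kappa Q}(x_k)/t_k^2\le M+\frac\kappa2Q[d_k]$, with $M$ independent of $k$ and $\kappa$. Consequently,

$$\limsup_kQ[d_k]<0\ \Longrightarrow\ x^*\text{ is not a local minimizer of }f_{\kappa Q}\text{ on }S\text{ for large }\kappa. \tag{4.1}$$

To construct such a form when (B) fails, we first show that blends in a Hilbert space nearly fill a sphere.

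**LEMMA 4.1.** *Let $\{d_k\}$ be a bounded sequence in a Hilbert space. After passing to a subsequence, $d_k\rightharpoonup d$ and*

$$\|d_k-d-\rho u_k\|\le2^{-k},$$

*where either $\rho>0$ and the $u_k$ are orthonormal and orthogonal to $d$, or $\rho=0$ and all $u_k=0$. Let $U_n$ be the closed span of $\{u_k:k\ge n\}$, and put*

$$\Sigma_n=\{d+u:\ u\in U_n,\ \|u\|=\rho\}.$$

*Then each point of $\Sigma_n$ is within $2^{2-n}$ of an $n$-blend whose coefficients sum to $1$.*

*Proof.* We may assume that $d_k\rightharpoonup d$ and $\|d_k-d\|\to\rho$. The case $\rho=0$ is immediate, so let $\rho>0$. Once $u_1,\dots,u_{k-1}$ are chosen, the projection of $d_j-d$ onto $\operatorname{span}\{d,u_1,\dots,u_{k-1}\}$ tends to $0$ as $j\to\infty$. Take $j$ large, subtract this projection, and normalize to obtain $u_k$. This gives the subsequence.

For an $n$-blend with $\sum a_k=1$ we have

$$\Big\|\sum a_kd_k-d-\rho\sum a_ku_k\Big\|\le2^{1-n}.$$

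It therefore suffices to approximate, in $l^2$, any finitely supported unit vector $b=(b_k)_{k\ge n}$ by coefficient vectors of such blends. Put $s=\sum b_k$. Let $a$ consist of $\theta b$ followed by $m$ further entries equal to $(1-\theta s)/m$. Then

$$\sum a_k=1,\qquad\sum a_k^2=\theta^2+(1-\theta s)^2/m.$$

The last expression is at most $1$ for $\theta=0$ and at least $1$ for $\theta=1$, so it equals $1$ for some $\theta\in[0,1]$. As $m\to\infty$ this $\theta$ tends to $1$, and $\|a-b\|^2=(1-\theta)^2+1-\theta^2\to0$. ∎

Next we separate such spheres from a convex cone by a form.

**PROPOSITION 4.2.** *In a Hilbert space, let $C$ be a convex cone and $U$ a closed subspace. Let $d\perp U$ and $\rho\ge0$ satisfy $\|d\|^2+\rho^2=1$. Suppose that*

$$\Sigma=\{\pm d+u:\ u\in U,\ \|u\|=\rho\}$$

*is nonempty and has positive distance from $C$. Then there are a form $Q$ and $c>0$ such that $Q[z]\ge c\|z\|^2$ on $C$ and $Q[z]=-c$ on $\Sigma$.*

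*Proof.* Let $P$ and $R$ be the orthogonal projections onto $U$ and $(\mathbb Rd+U)^\perp$. Define the form $A$ by $A[z]=\|Pz\|^2-\rho^2\|z\|^2$.

(I) There is $c>0$ such that

$$|A[z]|+\|Rz\|^2\ge4c\|z\|^2\quad\text{for all }z\in C. \tag{4.2}$$

Otherwise there are unit vectors $z_n\in C$ with $Rz_n\to0$ and $\|Pz_n\|\to\rho$. The norm of the component of $z_n$ in $\mathbb Rd$ then tends to $\|d\|$. Hence $\operatorname{dist}(z_n,\Sigma)\to0$, contrary to the hypothesis.

(II) There are $\epsilon\in\{1,-1\}$ and $M>0$ such that

$$\epsilon A[z]+M\|Rz\|^2\ge2c\|z\|^2\quad\text{for all }z\in C.$$

Otherwise there are unit vectors $y_n,z_n\in C$ with

$$A[y_n]+n\|Ry_n\|^2<2c,\qquad-A[z_n]+n\|Rz_n\|^2<2c.$$

Then $Ry_n\to0$ and $Rz_n\to0$. By (4.2), $A[y_n]\le-3c$ and $A[z_n]\ge3c$ for large $n$. So some convex combination $v_n=\theta_ny_n+(1-\theta_n)z_n\in C$ has $A[v_n]=0$. Since $Rv_n\to0$, inequality (4.2) gives $v_n\to0$. From $|2\theta_n-1|\le\|v_n\|$ we get $\theta_n\to\frac12$, and hence $y_n+z_n\to0$. But then $6c\le A[z_n]-A[y_n]=A(z_n-y_n,z_n+y_n)\to0$, a contradiction.

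(III) Put $Q[z]=\epsilon A[z]+M\|Rz\|^2-c\|z\|^2$. By (II), $Q[z]\ge c\|z\|^2$ on $C$. On $\Sigma$ we have $\|z\|=1$, $A[z]=0$, and $Rz=0$, so $Q[z]=-c$. ∎

**THEOREM 4.3.** *Let $(x^*,\mu)$ be a KKT point with $\psi$ admissible, and suppose that $\|\cdot\|$ comes from an inner product. The norm $\|\cdot\|_X$ need not. The following are equivalent:*

(i) *condition* (B) *holds;*

(ii) *the Pennisi–McCormick theorem is valid at $(x^*,\mu)$;*

(iii) *$x^*$ is a local minimizer of $f_Q$ on $S$ for every form $Q$ that is coercive on $\mathcal H$.*

*Proof.* Theorem 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii) and take a nearly critical sequence. Apply Lemma 4.1 in the completion of $(X,\|\cdot\|)$. Since $\|d_k\|=1$, we have $\|d\|^2+\rho^2=1$, so $\Sigma_n$ consists of unit vectors.

Suppose that $\Sigma_n\cup(-\Sigma_n)$ has positive distance from $\mathcal H$ for some $n$. Proposition 4.2 gives a form $Q$ that is coercive on $\mathcal H$ and equals $-c$ on $\Sigma_n$. Since $\operatorname{dist}(d_k,\Sigma_n)\to0$, we get $Q[d_k]\to-c$. By (4.1), this contradicts (iii).

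Thus for every $n$ some point of $\Sigma_n\cup(-\Sigma_n)$ is within $2^{-n}$ of $\mathcal H$. By Lemma 4.1, this point is within $2^{2-n}$ of an $n$-blend $w_n$. Then $\|w_n\|\to1$ and $\operatorname{dist}(w_n,\mathcal H)\to0$, which proves (B). ∎

For other norms we do not claim that (B) is necessary. An exact criterion is still available if one uses several critical directions at once. For $z\in X$, let $\hat z$ be the functional $Q\mapsto Q[z]$ on the space of forms. Let $Z$ be the span of these functionals with the dual norm, so that $\|\hat z\|\le\|z\|^2$. Let $\mathcal M\subset Z$ be the convex cone of finite sums $\sum\hat z_j$ with $z_j\in\mathcal H$.

For a nearly critical sequence put $\sigma_k=\psi(x_k)/t_k^2\ge0$. For every admissible $f$ with $f'(x^*)=p$,

$$\frac{f(x_k)-f(x^*)}{t_k^2}=\sigma_k+\tfrac12\ell''(x^*,\mu)[d_k]+o(1). \tag{4.3}$$

If no form is coercive on $\mathcal H$, validity holds vacuously. The next theorem covers the remaining case.

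**THEOREM 4.4.** *Let $(x^*,\mu)$ be a KKT point with $\psi$ admissible, let $\|\cdot\|$ be arbitrary, and suppose that some form $Q_0$ is coercive on $\mathcal H$. The Pennisi–McCormick theorem is valid at $(x^*,\mu)$ if and only if every nearly critical sequence admits $\tau_n\in\operatorname{conv}\{\hat d_k:k\ge n\}$ such that*

- $\operatorname{dist}(\tau_n,\mathcal M)\to0$, *and*
- $\liminf_n\|\tau_n\|>0$ *in case $\sigma_k\to0$.*

*Proof.* (I) Assume the criterion. Let $Q=\ell''(x^*,\mu)$ satisfy (1.2), and suppose that (3.2) fails for every $\beta>0$. As in Theorem 3.3, there is a nearly critical sequence along which the left side of (4.3) is at most $1/k$. Then $\{\sigma_k\}$ is bounded, and we may assume that $\sigma_k\to\sigma\ge0$. Thus $\limsup Q[d_k]\le-2\sigma$. Every $\zeta=\sum\hat z_j\in\mathcal M$ satisfies $\zeta(Q)\ge\alpha\sum\|z_j\|^2\ge\alpha\|\zeta\|$. Hence

$$\alpha\|\tau_n\|-o(1)\le\tau_n(Q)\le-2\sigma+o(1).$$

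This forces $\sigma=0$ and $\|\tau_n\|\to0$, a contradiction.

(II) Assume validity and take a nearly critical sequence. Suppose that $\operatorname{conv}\{\hat d_k:k\ge n\}$ has positive distance from $\mathcal M$ for some $n$. The Hahn–Banach theorem gives $\phi\in Z^*$ with $\phi\ge0$ on $\mathcal M$ and $\sup_{k\ge n}\phi(\hat d_k)<0$.

The element $\frac14(\widehat{u+v}-\widehat{u-v})$ of $Z$ is evaluation at the pair $(u,v)$. It is symmetric and bilinear in $(u,v)$ and has norm at most $\|u\|\|v\|$. Applying $\phi$ to it defines a form $Q$ with $Q[z]=\phi(\hat z)$. For small $\delta>0$, the form $Q+\delta Q_0$ is coercive on $\mathcal H$ and has negative upper limit along $\{d_k\}$. By (4.1), this contradicts validity.

We can therefore choose $\tau_n$ with $\operatorname{dist}(\tau_n,\mathcal M)<1/n$. If $\sigma_k\to0$, then (4.3) and the quadratic growth of $f_{Q_0}$ give $\liminf Q_0[d_k]>0$. Hence $\liminf\tau_n(Q_0)>0$, and so $\liminf\|\tau_n\|>0$. ∎

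## 5. Semi-infinite programs and bound constraints.

Except in Example 5.5, $X$ is now a Hilbert space, both norms are its Hilbert norm, $G$ is twice continuously differentiable, and $(x^*,\mu)$ is a KKT point. A cone is *asymptotic* if every infinite-dimensional closed subspace contains unit vectors arbitrarily close to it.

We shall use the local error bound

$$\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(G(x),K)\quad\text{for }x\text{ near }x^*. \tag{5.1}$$

By Robinson's theorem [18], it holds for some $\kappa$ if $Y$ is complete and $0\in\operatorname{int}(G(x^*)+G'(x^*)X-K)$.

**THEOREM 5.1.** *Under these assumptions the following hold.*

(i) *If $\mathcal H$ is asymptotic, then the Pennisi–McCormick theorem is valid at $(x^*,\mu)$.*

(ii) *If $G'(x^*)$ is compact and* (5.1) *holds, then validity implies that $\mathcal H$ is asymptotic.*

(iii) *If $\mathcal H$ is asymptotic, then its closed span $V$ has finite codimension and $\mathcal H$ has nonempty interior in $V$.*

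*Proof.* (i) Apply Lemma 4.1 to the directions of a nearly critical sequence. We have

$$G'(x^*)d_k+o(1)=\frac{G(x_k)-G(x^*)}{t_k}\in T_K.$$

Since $T_K$ is weakly closed and $\limsup p(d_k)\le0$, the weak limit $d$ lies in $\mathcal H$. If $\rho>0$, then $U_n$ contains vectors of norm $\rho$ arbitrarily close to $\mathcal H$. Because $d+\mathcal H\subset\mathcal H$, it follows that $\operatorname{dist}(\Sigma_n,\mathcal H)=0$. This also holds if $\rho=0$. The points of $\Sigma_n$ are unit vectors, so Lemma 4.1 gives (B).

(ii) Let $\{e_k\}$ be an orthonormal sequence in an infinite-dimensional closed subspace $W$. By compactness, $r_k=\|G'(x^*)e_k\|+1/k\to0$. Moreover $G(x^*+r_ke_k)-G(x^*)=O(r_k^2)$. By (5.1) there are feasible points

$$x_k=x^*+r_ke_k+O(r_k^2).$$

Since $|p(e_k)|\le\|\mu\|r_k$, a tail of this sequence is nearly critical, and $d_k-e_k\to0$. Pass to a subsequence with $\|d_k-e_k\|\le2^{-k}$. Each $n$-blend $\sum a_kd_k$ is then within $2^{1-n}$ of the unit vector $\sum a_ke_k\in W$. Condition (B) holds by Theorem 4.3, so $W$ contains unit vectors arbitrarily close to $\mathcal H$.

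(iii) Unit vectors of $V^\perp$ have distance $1$ from $\mathcal H$, so $V^\perp$ is finite dimensional. Put $\mathcal H^+=\{v\in V:\langle v,z\rangle\ge0\text{ for all }z\in\mathcal H\}$, and suppose that $\mathcal H$ has empty interior in $V$. By the bipolar theorem, for each $z\in\mathcal H$ there are unit vectors $v\in\mathcal H^+$ with $\langle v,z\rangle$ arbitrarily small. Taking $z=z_1+\dots+z_m$ with $z_j\in\mathcal H$ makes all the $\langle v,z_j\rangle$ small at once. The span of $\mathcal H$ is dense in $V$, so $\mathcal H^+$ contains unit vectors as nearly orthogonal as we wish to any finite subset of $V$.

By induction we obtain $v_k\in\mathcal H^+$ and orthonormal $u_k\in V$ with $\|v_k-u_k\|\le2^{-k-2}$. Let $\mathcal N(z)$ be the $l^2$ norm of the negative part of $(\langle u_k,z\rangle)_k$. The function $\mathcal N$ is $1$-Lipschitz, and $\mathcal N(z)\le\|z\|/4$ on $\mathcal H$. Every unit vector $w$ in the closed span of $\{u_{2k-1}-u_{2k}\}$ has $\mathcal N(w)=1/\sqrt2$. For such $w$ and for $z\in\mathcal H$,

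$$1/\sqrt2\le\|w-z\|+\tfrac14(1+\|w-z\|).$$

Thus $\|w-z\|>1/3$, and $\mathcal H$ is not asymptotic. ∎

The following test will be used twice. Suppose that there are a closed subspace $V_0$ of finite codimension, a vector $z_0$, and a function $\omega:V_0\to[0,\infty)$ tending to zero along weakly null sequences, such that

$$z+\omega(z)z_0\in\mathcal H\quad\text{for all }z\in V_0. \tag{5.2}$$

Then $\mathcal H$ is asymptotic. Indeed, every infinite-dimensional closed subspace contains an orthonormal sequence lying in $V_0$, and (5.2) shows that this sequence approaches $\mathcal H$.

**COROLLARY 5.2.** *Consider the constraints $h(x)=0\in\mathbb R^m$ and $g(x,\xi)\ge0$ for $\xi\in[0,1]$, where $G=(h,g):X\to\mathbb R^m\times C[0,1]$ is $C^2$. Assume that*

- *$g(x^*,\cdot)\equiv0$, and $a(\xi)=\nabla_xg(x^*,\xi)$ extends to a real analytic $X$-valued function near $[0,1]$;*
- *$h'(x^*)$ is onto, and some $z\in\ker h'(x^*)$ has $\langle a(\xi),z\rangle>0$ for all $\xi\in[0,1]$.*

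*Then the Pennisi–McCormick theorem is valid at the KKT point $(x^*,\mu)$ if and only if the vectors $a(\xi)$ span a finite-dimensional space or $\langle a(\cdot),z_0\rangle\not\equiv0$ for some $z_0\in\mathcal H$.*

*Proof.* The operator $G'(x^*)$ is compact by the Arzelà–Ascoli theorem, and Robinson's condition holds. By Theorem 5.1 we must decide whether $\mathcal H$ is asymptotic.

If neither alternative holds, then $\mathcal H$ is orthogonal to an infinite-dimensional subspace and is not asymptotic. If the first holds, then $\mathcal H$ contains a closed subspace of finite codimension and is asymptotic.

If the second holds, the nonnegative analytic function $\varphi_0=\langle a(\cdot),z_0\rangle$ has finitely many zeros $\xi_j$ in $[0,1]$, of finite orders $m_j$. Put

$$V_0=\{z:\ h'(x^*)z=0,\ p(z)=0,\ \langle a^{(i)}(\xi_j),z\rangle=0\text{ for all }j\text{ and }0\le i<m_j\},$$

and let $P$ be the orthogonal projection onto $V_0$. The function $Pa$ vanishes to order at least $m_j$ at $\xi_j$. Hence $b=Pa/\varphi_0$ extends continuously to $[0,1]$ and has compact range. It follows that $\omega(z)=\max_\xi|\langle b(\xi),z\rangle|$ tends to zero along weakly null sequences. For $z\in V_0$,

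$$\langle a(\xi),z+\omega(z)z_0\rangle=\varphi_0(\xi)\big(\langle b(\xi),z\rangle+\omega(z)\big)\ge0.$$

The other conditions defining $\mathcal H$ are clearly met, so (5.2) holds. ∎

For sign constraints the answer depends on a smoothness threshold.

**COROLLARY 5.3.** *Let $X=H^s(\mathbb T^N)$ with $s>N/2$. Consider the constraint $x\ge0$ in $Y=C(\mathbb T^N)$ at $x^*=0$, and let $\mu$ be a nonzero nonnegative measure. The Pennisi–McCormick theorem is valid at $(0,\mu)$ if and only if $\mu$ has finite support and $s>N/2+2$. In that case* (1.2) *is equivalent to quadratic growth.*

*Proof.* The embedding $G$ is compact, and (5.1) follows by adding a constant to $x$. With $F=\operatorname{supp}\mu$, we have $\mathcal H=\{z\ge0:z=0\text{ on }F\}$. We apply Theorem 5.1.

(I) If $F$ is infinite, the closed span $V$ of $\mathcal H$ has infinite codimension, and validity fails.

(II) Let $F$ be finite and $s>N/2+2$, so that $X$ embeds compactly in $C^2$. Choose a smooth $z_0$ that vanishes on $F$ and satisfies $z_0\ge\operatorname{dist}(\cdot,F)^2$. Let $V_0$ consist of the functions that vanish on $F$ together with their gradients. Taylor's formula gives $|z|\le c\|z\|_{C^2}z_0$ for $z\in V_0$, with $c$ independent of $z$. Thus (5.2) holds with $\omega(z)=c\|z\|_{C^2}$, and the theorem is valid.

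(III) Let $F$ be finite and $s\le N/2+2$. Let $\mathcal D$ be the space of smooth functions vanishing near $F$. Each of them is a difference of two nonnegative ones, so $\mathcal D\subset V$.

A functional in $H^{-s}$ that annihilates $\mathcal D$ is supported in $F$, so it is a finite combination of derivatives of Dirac masses. Localizing and taking Fourier coefficients shows that such a combination of order $j$ lies in $H^{-s}$ only if $s>N/2+j$. Hence $j\le1$, and $j=1$ occurs only when $X\subset C^1$. In that case the members of $\mathcal H$ have zero gradient on $F$. In either case the functional annihilates $\mathcal H$. Therefore $\mathcal D$ is dense in $V$.

If $\mathcal H$ had interior points in $V$, one of them would be some $z\in\mathcal D$. But subtracting an arbitrarily small bump, supported off $F$ in the region where $z=0$, takes us out of $\mathcal H$. So validity fails.

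Finally, each $z\in\mathcal H$ spans a feasible ray on which $p$ vanishes, and $\ell''=f''$. Hence (3.2) implies (1.2). ∎

The next example shows that (B) reaches problems in which neither (D) nor a Legendre condition is available.

**EXAMPLE 5.4.** Let $X=X_1\times X_2$, with $(r,s,y)\in X_1=\mathbb R^2\times l^2$ and $(b,v)\in X_2=\mathbb R\times l^2$. Let $G$ be the identity and let $K$ be defined by

$$r\ge0,\qquad r+\frac{s\pm y_k}{k}\ge0\quad(k\ge1),\qquad\|v\|\le b.$$

Take $x^*=0$, and let $p=\mu$ be the coordinate $r$. Then $\mathcal H=\mathcal H_1\times L$, where

$$\mathcal H_1=\{(0,s,y):\|y\|_\infty\le s\},\qquad L=\{(b,v):\|v\|\le b\}.$$

The sequence $x_k=(k^{-2},0,e_k/k,0,0)$ is nearly critical. The distances of its directions from $\mathcal H$ and from $-\mathcal H$ tend to $1/\sqrt2$, so (D) fails. The form $s^2+\|y\|^2+3b^2-\|v\|^2$ is coercive on $\mathcal H$. It is not weakly lower semicontinuous even on $\mathcal H$, as the sequence $(0,0,0,1,e_k)$ shows. Nevertheless (B) holds.

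(I) The cone $\mathcal H_1$ is asymptotic in $X_1$. Indeed, an infinite-dimensional closed subspace contains an orthonormal sequence $(0,0,y^j)$. After passing to a subsequence, the $y^j$ are within $2^{-j}$ of disjointly supported vectors of norm at most $1$. The unit vector $m^{-1/2}\sum_{j\le m}(0,0,y^j)$ then has supremum norm at most $2/\sqrt m$, so it is within $2/\sqrt m$ of $\mathcal H_1$.

(II) Let $d_k=(d_k^1,b_k,v_k)$ be the directions of a nearly critical sequence. Pass to a subsequence for which $|b_k-b|\le2^{-k}$ for some $b$, and for which Lemma 3.2 holds for the forms $\|x\|^2$ and $\|v\|^2$. These properties survive further extraction. Now apply Lemma 4.1 to $\{d_k^1\}$, whose weak limit lies in $\mathcal H_1$. As in Theorem 5.1(i), we obtain $n$-blends $w_n$ with coefficient sum $1$ whose $X_1$ components approach $\mathcal H_1$. Their $b$ components tend to $b$. By Lemma 3.2, the norms of their $v$ components tend to $\lim\|v_k\|\le b$, and $\|w_n\|\to1$. Hence $\operatorname{dist}(w_n,\mathcal H)\to0$.

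Our last example recovers the familiar behavior of bound constraints from Theorem 4.3, with two norms.

**EXAMPLE 5.5.** On a measure space let $X=L^2\cap L^\infty$, with $\|\cdot\|_X=\|\cdot\|_2+\|\cdot\|_\infty$ and $\|\cdot\|=\|\cdot\|_2$. Consider $x\ge0$ at $x^*=0$, with $p(z)=\int\pi z$ and $0\le\pi\in L^2$. Put $E=\{\pi>0\}$. The theorem is valid if and only if $\pi\ge\delta$ almost everywhere on $E$ for some $\delta>0$.

Indeed, if such a $\delta$ exists, every nearly critical sequence satisfies

$$\operatorname{dist}(x_k,\mathcal H)^2\le\int_Ex_k^2\le\delta^{-1}\|x_k\|_\infty\,p(x_k)=o(t_k^2),$$

which is (D). Otherwise the functions $x_k=\pi\,1_{\{\pi\le1/k\}}$ are nonzero, tend to $0$ in $X$, and satisfy $p(x_k)=\|x_k\|^2$. All blends of their directions are orthogonal to $\mathcal H$, so (B) fails. In $l^2$ the criterion says that $\pi$ has finite support.

We close by comparing these results with those of section 2. Conditions based on an enlarged cone, a Legendre form, or a curvature term use additional information, and they remain useful for particular objectives where (B) fails. The question answered here is when (1.2) suffices by itself for all objectives with a given gradient. For inner product norms, every hypothesis on the constraints that guarantees this must imply (B), by Theorem 4.3. Finiteness of the constraint system is one such hypothesis and (D) is a weaker one. Example 5.4 shows that (B) is strictly weaker than both.
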